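# Summable interactions and α-well-posedness for optimization problems with Nash equilibrium constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Lignola and Morgan proved that an optimization problem with Nash equilibrium constraints is α-well-posed if and only if the associated problem with variational inequality constraints is. They assumed two players, bounded strategy sets in Hilbert spaces and uniformly continuous partial derivatives. We prove the equivalence for $N$ players in arbitrary Banach spaces, each cost being convex and differentiable in the player's own strategy. The strategy sets may be unbounded when $\alpha>0$. Uniform continuity of the derivatives can be dropped for any group of players, provided that the moduli bounding their mutual interactions satisfy a summability condition and the upper level objective is uniformly continuous in their strategies. For a group of one player the summability condition is void. For moduli with a Zygmund-type regularity, summability is also necessary for the equivalence to hold in all games with these moduli. For Hölder moduli $s^{a_{ij}}t^{b_{ij}}$ it reduces to $\prod(1-a_{ij})<\prod b_{ij}$ on every cycle of the interaction graph, and this is necessary already in Hilbert spaces.

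**Keywords** Nash equilibrium · variational inequality · α-well-posedness · Ekeland variational principle · interaction modulus

**Mathematics Subject Classification** 49K40 · 49J40 · 91A10

## 1 Introduction

When the lower level of a hierarchical problem is a noncooperative game, its equilibria are usually computed through a variational inequality, and only approximately. One therefore needs to know when the well-posedness of this reformulation passes to the original problem.

Let $X$ be a topological space and $E_1,\dots,E_N$ be real Banach spaces. For $x\in X$, player $i$ chooses $u_i\in Q_i(x)\subseteq E_i$ in order to minimize a cost $J_i(x,u)$, which is convex and Gâteaux differentiable in $u_i$. Given a function $f$ with values in $\mathbb R\cup\{+\infty\}$, we consider

$$\text{(OPNEC)}\qquad \min_{x\in X}\ \min_{u\in T(x)}f(x,u),$$

where $T(x)$ is the set of Nash equilibria. The same set solves the variational inequality defined by the operator $A=(\partial J_i/\partial u_i)_i$. With this description of the constraint, the problem is denoted by (OPVIC). The two problems have the same solutions but different approximate solutions: the first measures what a player gains by deviating, while the second uses the gap function of Fukushima [14].

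Lignola and Morgan [15, Theorem 4.1], building on [10], showed that the two notions of α-well-posedness coincide if $N=2$, the spaces are Hilbert spaces, the constraints have bounded range and both derivatives $\partial J_i/\partial u_i$ are uniformly continuous. Our aim is to determine how far the last assumption can be relaxed, while removing the others (boundedness is kept only for $\alpha=0$).

We measure the influence of player $j$ on player $i$ by a bound $m_{ij}(s,t)$ for the mixed difference of $J_i$, when $u_i$ moves by at most $s$ and $u_j$ by at most $t$. The assumption of [15] gives $m_{ij}(s,t)=s\,\theta(t)$ with $\theta(0+)=0$. We obtain the following results.

- Let $R$ be a set of players. The equivalence holds if the players outside $R$ have uniformly continuous derivatives, the moduli inside $R$ are *summable* (Definition 2.3), and $f$ is uniformly continuous in the strategies of $R$, all uniformly in $x$ (Theorem 4.1). The case $R=\emptyset$ contains the theorem of [15]. If $R$ is a single player, no further assumption is made on that player's cost.
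- For *regular* moduli (Definition 2.4), summability is necessary and sufficient for the equivalence to hold in all games admitting these moduli (Theorem 3.3).
- For Hölder moduli, the exact condition is an inequality between the exponents along each cycle, and it is the same in Hilbert and in Banach spaces (Theorem 3.4).

Among the works following [15], Pensavalle and Pieri [17] compare the well-posedness of a game with that of its variational inequality when the strategy sets are real intervals. Bianchi, Kassay and Pini [6] relate two notions of well-posedness for equilibrium problems. Metric characterizations and sufficient conditions for problems with equilibrium constraints are given in [1, 13]. Variational principles are known for minimax problems [16] and for monotone bifunctions [8]. The principle proved here (Theorem 3.1) uses no zero-sum structure, monotonicity or compactness. We know of no earlier necessary and sufficient condition of the above kind.

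Several ideas are borrowed. Ekeland's principle is already the main tool of [15]. We iterate it with summable perturbations, in the spirit of [7], and the players work with outdated information, as in asynchronous algorithms [5]. Our sequences of scales and our cycle condition are analogous to the paths and cycle conditions of small-gain theory [9]. The proof of necessity adapts the primal–dual method for covering problems [2] and uses a Lipschitz map without approximate fixed points [4].

Section 2 contains the definitions and the tools. Section 3 deals with unparametric games, and Sect. 4 with parametric games and (OPNEC).

## 2 Preliminary definitions and results

The space $E=E_1\times\dots\times E_N$ carries the norm $(\sum_i\|u_i\|^2)^{1/2}$, and $u_{-i}$ denotes the strategies of the opponents of $i$. Unless otherwise stated, a *game* consists of nonempty closed convex sets $Y_i\subseteq E_i$ and functions $J_i:Y=\prod_iY_i\to\mathbb R$ such that $J_i(\cdot,u_{-i})$ is convex and Gâteaux differentiable on $Y_i$, with derivative $A_iu\in E_i^*$ at $u_i$. Then

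$$J_i(v_i,u_{-i})\ge J_i(u)+\langle A_iu,v_i-u_i\rangle\qquad\forall u\in Y,\ \forall v_i\in Y_i. \tag{1}$$

Hence $J_i(\cdot,u_{-i})$ is lower semicontinuous, and the following two problems have the same solutions $u\in Y$:

$$\text{(NEP)}\qquad J_i(u)\le J_i(v_i,u_{-i})\quad\forall v_i\in Y_i,\ \forall i,$$

$$\text{(VI)}\qquad \sum_i\langle A_iu,u_i-v_i\rangle\le0\quad\forall v\in Y.$$

For $\alpha\ge0$ and $u\in Y$, put

$$V_\alpha(u)=\sum_i\sup_{v_i\in Y_i}\Big(J_i(u)-J_i(v_i,u_{-i})-\frac\alpha2\|u_i-v_i\|^2\Big),$$

$$g_\alpha(u)=\sum_i\sup_{v_i\in Y_i}\Big(\langle A_iu,u_i-v_i\rangle-\frac\alpha2\|u_i-v_i\|^2\Big).$$

All summands are nonnegative, and $V_\alpha\le g_\alpha$ by (1). The definitions of [15] can be written as follows.

**Definition 2.1** A sequence $(u^n)$ in $Y$ is *α-approximating* for (NEP) if $V_\alpha(u^n)\to0$, and for (VI) if $g_\alpha(u^n)\to0$. Either problem is *α-well-posed* if it has a unique solution and all its α-approximating sequences converge strongly to it. It is *α-well-posed in the generalized sense* if it has a solution and each α-approximating sequence has a subsequence converging strongly to a solution.

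**Lemma 2.1** (i) *Suppose that $\langle A_iu,u_i-v_i\rangle\le\delta(1+\|u_i-v_i\|)$ for all $i$ and all $v_i\in Y_i$. Then $g_\alpha(u)\le N(\delta+\delta^2/(2\alpha))$ for $\alpha>0$, and $g_0(u)\le N\delta(1+\operatorname{diam}Y)$ if $Y$ is bounded.*

(ii) *If $Y$ is bounded and $g_\alpha(u^n)\to0$, then $g_0(u^n)\to0$.*

*Proof* For (i), maximize the resulting upper bound over the value of $\|u_i-v_i\|$. For (ii), the test points $u+\tau(v-u)$ give $g_0\le g_\alpha/\tau+\alpha\tau(\operatorname{diam}Y)^2/2$ for every $\tau\in(0,1]$. ∎

The next statement is Ekeland's principle [12], applied to $\varphi+\lambda\|\cdot-u\|$.

**Lemma 2.2** *Let $\varphi$ be a real lower semicontinuous function on a closed subset $D$ of a Banach space. Let $u\in D$ and $\lambda,\varepsilon\ge0$ satisfy $\varphi(v)\ge\varphi(u)-\lambda\|v-u\|-\varepsilon$ for all $v\in D$. Then, for every $\sigma>0$, there is $w\in D$ such that $\|w-u\|\le\sigma$ and*

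$$\varphi(v)\ge\varphi(w)-(\lambda+\varepsilon/\sigma)\|v-w\|\qquad\forall v\in D.$$

We now describe the interaction between the players.

**Definition 2.2** A *modulus* is a function $m:(0,1]^2\to[0,\infty)$ that is nondecreasing in each variable, satisfies $m(s,0+)=0$ for every $s$, and for which $m(s,t)/s$ is nonincreasing in $s$. The pair $(i,j)$, $i\ne j$, *admits the modulus* $m_{ij}$ if

$$|J_i(v,\xi)-J_i(v',\xi)-J_i(v,\xi')+J_i(v',\xi')|\le m_{ij}(s,t) \tag{2}$$

whenever $v,v'\in Y_i$ satisfy $\|v-v'\|\le s$, and $\xi,\xi'\in\prod_{l\ne i}Y_l$ differ only in the coordinate $j$, with $\|\xi_j-\xi'_j\|\le t$. We write

$$\mu_{ij}(s,t)=m_{ij}(s,t)/s.$$

For arbitrary $v,v'\in Y_i$, divide the segment $[v,v']$ into pieces of length at most $s$. For $\xi,\xi'$ as above and every $s\in(0,1]$, this gives

$$|J_i(v,\xi)-J_i(v',\xi)-J_i(v,\xi')+J_i(v',\xi')|\le\mu_{ij}(s,t)\,(\|v-v'\|+s). \tag{3}$$

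**Definition 2.3** A system of moduli $(m_{ij})_{i\ne j}$ is *summable* if there are vectors $r^k\in(0,1]^N$, $k\ge0$, each coordinate being nonincreasing in $k$ and tending to $0$, with the following property. For every pair $i\neq j$ there are indices $k_0<k_1<\cdots$, which may depend on the pair, such that

$$\sum_{l\ge0}\mu_{ij}\big(r_i^{k_{l+1}},r_j^{k_l}\big)<\infty. \tag{4}$$

With at most one player the condition is void.

**Definition 2.4** A modulus $m$ is *regular* if there is $L>0$ such that

$$t\int_0^s\!\!\int_t^\infty\frac{m(\sigma,\min\{\tau,1\})}{\sigma\tau^2}\,d\tau\,d\sigma\le L\,m(s,t)\qquad\forall s,t\in(0,1]. \tag{5}$$

This is a two-variable form of the Zygmund–Bari–Stechkin conditions [3]. It holds if, for some $\kappa\in(0,1)$, the quotient $m(s,t)/s^\kappa$ is nondecreasing in $s$ and $m(s,t)/t^{1-\kappa}$ is nonincreasing in $t$. Regularity is used only to prove necessity.

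Finally, we recall two known results.

**Proposition 2.1** (i) [4] *There is a Lipschitz map $\Phi$ of the closed unit ball of $\ell_2$ into itself such that $\inf_y\|y-\Phi(y)\|>0$.*

(ii) (Kadec; see [11, Chap. II]) *A Banach space with separable dual has an equivalent norm whose square is continuously Fréchet differentiable.*

## 3 α-Well-posedness for Nash equilibrium problems

We start with a variational principle for all the players at once. Lemma 2.2 corrects the strategy of one player, but this changes the problems of the others. Summability allows the successive corrections to converge.

**Theorem 3.1** *Let $(m_{ij})$ be summable and let $\delta>0$. There is $\varepsilon>0$, depending only on $\delta$ and the moduli, with the following property.*

*Let $Y_i$ be nonempty closed convex subsets of Banach spaces. Let $J_i:Y\to\mathbb R$ satisfy (2) for all $j\neq i$ and be lower semicontinuous in $u_i$ (convexity and differentiability are not required). If $u\in Y$ and $\lambda\ge0$ satisfy*

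$$J_i(v,u_{-i})\ge J_i(u)-\lambda\|v-u_i\|-\varepsilon\qquad\forall v\in Y_i,\ \forall i,$$

*then there is $w\in Y$ such that, for every $i$, $\|w_i-u_i\|\le\delta$ and*

$$J_i(v,w_{-i})\ge J_i(w)-(\lambda+\delta)\|v-w_i\|\qquad\forall v\in Y_i.$$

*Proof* **Step 1: the schedule.** Take $(r^k)$ as in Definition 2.3. Fix a pair $(i,j)$ with its indices $k_l$, and put $s_l=r_i^{k_{l+1}}$. Split the integers $l$ into maximal runs $l_0\le l\le l_1$ on which $s_l$ stays in the same interval $(2^{-p-1},2^{-p}]$. The runs are finite, since $s_l\to0$.

In each run, delete $k_{l_0+1},\dots,k_{l_1}$. The terms of (4) in that run are replaced by the single term

$$\mu_{ij}\big(s_{l_1},r_j^{k_{l_0}}\big)\le2\mu_{ij}\big(s_{l_0},r_j^{k_{l_0}}\big).$$

So we may assume that each dyadic interval contains $s_l$ for at most one $l$. Writing $K_{ij}=\{k_1,k_2,\dots\}$, we then have

$$\sum_{k'\in K_{ij},\ k'\ge k}r_i^{k'}\le3r_i^k\qquad\forall k. \tag{6}$$

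Put $c_{ij}^k=\mu_{ij}(r_i^{k_{l+1}},r_j^{k_l})$ if $k=k_{l+1}$, and $c_{ij}^k=0$ if $k\notin K_{ij}$. Let $c_i^k=\sum_{j\neq i}c_{ij}^k$. Choose an integer $K$, not smaller than the index $k_0$ of any pair, such that

$$r_i^K\le\delta,\qquad(3N+1)\sum_{k>K}c_i^k\le\frac\delta2\qquad\forall i.$$

Set $\varepsilon=\delta\min_ir_i^K/(6N)$.

**Step 2: the iteration.** We construct points $w^k\in Y$, $k\ge K$, starting from $w^K=u$. Player $i$ keeps a record $\xi^{i,k}$ of the opponents' strategies. Initially $\xi^{i,K}=u_{-i}$. For $k>K$, we set $\xi_j^{i,k}=w_j^k$ if $k\in K_{ij}$, and $\xi_j^{i,k}=\xi_j^{i,k-1}$ otherwise.

The construction will satisfy two conditions.

(a) $\|w_i^{k+1}-w_i^k\|\le r_i^k/(3N)$, and $w_i^{k+1}=w_i^k$ unless $k=K$ or $k\in\bigcup_jK_{ij}$.

(b) With $\lambda_i^k=\lambda+\delta/2+(3N+1)\sum_{K<k'\le k}c_i^{k'}$,

$$J_i(v,\xi^{i,k})\ge J_i(w_i^{k+1},\xi^{i,k})-\lambda_i^k\|v-w_i^{k+1}\|\qquad\forall v\in Y_i.$$

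By (a) and (6), the points already constructed always satisfy

$$\|w_i^{k'}-w_i^k\|\le\frac{1+3(N-1)}{3N}\,r_i^k\le r_i^k\qquad(K\le k\le k'). \tag{7}$$

For $k=K$, Lemma 2.2 with $\sigma=r_i^K/(3N)$ gives a point $w_i^{K+1}$ satisfying (a) and (b).

Let $k>K$. If $k\notin\bigcup_jK_{ij}$, player $i$ does not move and (b) persists. Otherwise, consider any $j$ with $k=k_{l+1}\in K_{ij}$. The old record of player $j$ is $w_j^{\max\{k_l,K\}}$. By (7), it lies within $r_j^{k_l}$ of the new record $w_j^k$.

Change these records one at a time, and apply (3) with $s=r_i^k$ to each change. Condition (b) at time $k-1$ then gives

$$J_i(v,\xi^{i,k})\ge J_i(w_i^k,\xi^{i,k})-(\lambda_i^{k-1}+c_i^k)\|v-w_i^k\|-c_i^kr_i^k\qquad\forall v\in Y_i.$$

Lemma 2.2 with $\sigma=r_i^k/(3N)$ yields a point $w_i^{k+1}$ satisfying (a) and (b).

**Step 3: the limit.** By (7), $w^k$ converges to some $w\in Y$ with $\|w_i-u_i\|\le r_i^K\le\delta$. Each $K_{ij}$ is infinite, so $\xi^{i,k}\to w_{-i}$. Moreover, $\lambda_i^k\le\lambda+\delta$.

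Fix $v\in Y_i$. Using (3) with $s=1$, together with $m_{ij}(1,0+)=0$, we deduce from (b) that

$$J_i(v,w_{-i})\ge J_i(w_i^{k+1},w_{-i})-(\lambda+\delta)\|v-w_i^{k+1}\|-o(1).$$

The lower semicontinuity of $J_i(\cdot,w_{-i})$ completes the proof. ∎

From now on, $\theta:[0,\infty)\to[0,\infty]$ denotes a nondecreasing function with $\theta(0+)=0$. Given a set $R\subseteq\{1,\dots,N\}$, we consider the following assumptions.

**(A1)** For $i\notin R$, $\|A_iu-A_iv\|\le\theta(\|u-v\|)$ for all $u,v\in Y$.

**(A2)** The pairs of distinct players of $R$ admit a summable system of moduli.

**(A3)** Either $\alpha>0$, or $\alpha=0$ and $\operatorname{diam}Y\le D<\infty$.

Nothing is assumed about how the costs of the players in $R$ depend on the strategies outside $R$.

**Lemma 3.1** *Assume (A1)–(A3). For every $\eta>0$ there is $\varepsilon>0$ such that, if $V_\alpha(u)\le\varepsilon$, some $w\in Y$ satisfies*

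$$w_i=u_i\ \ (i\notin R),\qquad\|w-u\|\le\eta,\qquad g_\alpha(w)\le\eta.$$

*The number $\varepsilon$ depends only on $\eta,\alpha,N,\theta$, the moduli and, when $\alpha=0$, on $D$.*

*Proof* Fix $\delta\in(0,1]$. Take $\varepsilon\in(0,\delta^2]$, not larger than the number given by Theorem 3.1 for the players of $R$ if $R\neq\emptyset$. Let $V_\alpha(u)\le\varepsilon$.

Freeze the players $i\notin R$ at $w_i=u_i$, and restrict each $i\in R$ to the set $\{v_i\in Y_i:\|v_i-u_i\|\le2\delta\}$. On this set $\frac\alpha2\|v_i-u_i\|^2\le\alpha\delta\|v_i-u_i\|$. Hence Theorem 3.1 applies with $\lambda=\alpha\delta$ and gives points $w_i$, $i\in R$, with $\|w_i-u_i\|\le\delta$.

For any $v_i\in Y_i$, the point $w_i+\tau(v_i-w_i)$ lies in the restricted set when $\tau>0$ is small. Differentiating at $\tau=0$, we get

$$\langle A_iw,w_i-v_i\rangle\le(\alpha+1)\delta\,\|w_i-v_i\|\qquad\forall v_i\in Y_i,\ \forall i\in R.$$

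Now let $i\notin R$. If $v_i\in Y_i$ and $\|v_i-u_i\|\le\delta$, the mean value theorem and (A1) give

$$\langle A_iu,u_i-v_i\rangle\le J_i(u)-J_i(v_i,u_{-i})+\delta\theta(\delta)\le\delta\big((\alpha+1)\delta+\theta(\delta)\big).$$

By scaling along segments, for every $v_i\in Y_i$ the left-hand side is at most $((\alpha+1)\delta+\theta(\delta))\max\{\delta,\|u_i-v_i\|\}$. Also, $\|A_iw-A_iu\|\le\theta(\sqrt N\delta)$.

Thus $w$ satisfies the hypothesis of Lemma 2.1(i) with the constant $(\alpha+1)\delta+2\theta(\sqrt N\delta)$. It suffices to choose $\delta$ small enough. ∎

**Theorem 3.2** *Under (A1)–(A3), (NEP) is α-well-posed if and only if (VI) is α-well-posed. The same holds in the generalized sense.*

*Proof* The two problems have the same solutions. Since $V_\alpha\le g_\alpha$, a sequence that is α-approximating for (VI) is so for (NEP). This proves the "only if" part.

Conversely, let $V_\alpha(u^n)\to0$. Applying Lemma 3.1 with values of $\eta$ tending to $0$ slowly enough, we find $w^n\in Y$ with $\|w^n-u^n\|\to0$ and $g_\alpha(w^n)\to0$. If $(w^n)$, or one of its subsequences, converges to a solution, then so does the corresponding sequence of points $u^n$. ∎

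**Remark 3.1** In the "if" part, convexity serves only to identify the two solution sets and to ensure lower semicontinuity for the players of $R$. That part therefore remains valid for pseudoconvex costs that are lower semicontinuous in $u_i$ for $i\in R$. With $R=\emptyset$ it contains [15, Theorem 3.4]. For two players with convex costs, the choice $R=\{2\}$ shows that the uniform continuity of just one of the two derivatives is enough.

We turn to the necessity of summability. The first step is to extract an obstruction from a system that is not summable.

A *cycle* is a set of pairs $\{(i_1,i_2),\dots,(i_{p-1},i_p),(i_p,i_1)\}$, where $p\ge2$ and $i_1,\dots,i_p$ are distinct. A point $(s,t)\in(0,1]^2$ *covers* the pair $(i,j)$ at $r\in(0,1]^N$ if $s\le r_i$ and $r_j\le t$.

Consider a finite family of triples $(C_\nu,r^\nu,\omega_\nu)$, where $C_\nu$ is a cycle, $r^\nu\in(0,1]^N$ and $\omega_\nu>0$. Its *mass* is $\sum_\nu\omega_\nu$, and its *loads* are

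$$\ell_{ij}(s,t)=\sum\{\omega_\nu:\ (i,j)\in C_\nu,\ s\le r_i^\nu,\ r_j^\nu\le t\}.$$

The family is a *packing* if $\ell_{ij}\le\mu_{ij}$ on $(0,1]^2$ for all $i\ne j$. Let $\pi(\rho)$ be the supremum of the masses of the packings with all $r^\nu\in(0,\rho]^N$. The function $\pi$ is nondecreasing.

**Proposition 3.1** *If $\pi(\rho)\to0$ as $\rho\to0$, then $(m_{ij})$ is summable.*

*Proof* Choose $1\ge\rho_1>\rho_2>\cdots\to0$ with $\pi(\rho_n)\le2^{-n}$. For each integer $p\ge0$, choose $\bar t_p\in(0,1]$ with $\mu_{ij}(2^{-p},\bar t_p)\le2^{-p}$ for all $i\ne j$. We call $(2^{-p},\bar t_p)$ a *reserve point*.

**Step 1: construction of the scales.** Start from $r^0=(\rho_1,\dots,\rho_1)$ and proceed in rounds. Round $n$ begins with the empty packing, at a time when all the coordinates of $r^k$ are at most $\rho_n$.

Call $(s,t)$ *saturated* for $(i,j)$ if the current packing satisfies $\ell_{ij}(s,t)\ge\mu_{ij}(s,t)/2$. At time $k$, call $(i,j)$ *protected* if it is covered at $r^k$ by a reserve point or by a point saturated for $(i,j)$.

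Suppose that the unprotected pairs contain a cycle $C$. Put

$$\omega=\inf\{\mu_{ij}(s,t)-\ell_{ij}(s,t):\ (i,j)\in C,\ s\le r_i^k,\ r_j^k\le t\}.$$

None of these points is saturated. By the monotonicity of $\mu_{ij}$, it follows that

$$\omega\ge\tfrac12\min_{(i,j)\in C}\mu_{ij}(r_i^k,r_j^k)>0.$$

Adding the triple $(C,r^k,\omega)$ gives a new packing. One of the differences in the infimum is at most $2\omega$, and the corresponding point becomes saturated. So one more pair is protected.

After finitely many such additions, the unprotected pairs contain no cycle. Call player $i$ *active* at time $k$ if all the pairs $(i,j)$ are now protected. Set $r_i^{k+1}=r_i^k/2$ for the active players and $r_i^{k+1}=r_i^k$ for the others. The round ends as soon as $\max_ir_i^{k+1}\le\rho_{n+1}$.

Every round ends. Otherwise, the set $S$ of players who are active only finitely often would be nonempty. For $i\in S$ the value $r_i^k$ is eventually constant, while $r_j^k\to0$ for $j\notin S$. Hence all the pairs $(i,j)$ with $i\in S$ and $j\notin S$ are eventually protected by reserve points. At a late time, each $i\in S$, being inactive, therefore has an unprotected pair $(i,j)$ with $j\in S$. These pairs contain a cycle, which is impossible.

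Consequently $r^k\to0$.

**Step 2: a summable cover.** Fix $(i,j)$ and a round $n$. Consider the times of this round at which $i$ is active and no reserve point covers $(i,j)$. At each of them, $(i,j)$ is covered by a saturated point, which remains saturated until the end of the round. Choose a minimal finite set $\Lambda_n$ of such points covering all these times.

Since $(r^k)$ is nonincreasing, the times at which a given point covers $(i,j)$ form an interval of integers. Among three intervals with a common element, one is contained in the union of the other two. By minimality, no time is covered by three points of $\Lambda_n$. With the loads of the final packing of the round, we obtain

$$\sum_{(s,t)\in\Lambda_n}\mu_{ij}(s,t)\le2\sum_{(s,t)\in\Lambda_n}\ell_{ij}(s,t)\le4\pi(\rho_n)\le4\cdot2^{-n}.$$

Let $\Lambda$ consist of the reserve points and of the points of all the sets $\Lambda_n$. Then $\sum_\Lambda\mu_{ij}<\infty$, and some point of $\Lambda$ covers $(i,j)$ whenever $i$ is active.

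**Step 3: the indices.** Let $k_0$ be the first time at which $i$ is active. Given an active time $k_l$, choose $(s_l,t_l)\in\Lambda$ covering $(i,j)$ at $r^{k_l}$. Let $k_{l+1}$ be the first active time $k$ with $r_i^k<s_l$.

From one active time to the next, $r_i^k$ is exactly halved. Thus $s_l/2\le r_i^{k_{l+1}}<s_l$, and

$$\mu_{ij}\big(r_i^{k_{l+1}},r_j^{k_l}\big)\le2\mu_{ij}(s_l,t_l).$$

The points $(s_l,t_l)$ are distinct, because $s_{l+1}\le r_i^{k_{l+1}}<s_l$. Hence (4) holds. ∎

The second step turns an obstruction into a game. In the next statement $2\le p\le N$, and the indices $1,\dots,p$ are read modulo $p$.

**Proposition 3.2** *Let $c\in(0,1]$ and $L>0$. Let $I_n$, $n\ge1$, be disjoint finite sets. For $\nu\in I_n$, let $\omega_\nu>0$ and $r^\nu\in(0,1/n]^p$, with $\sum_{\nu\in I_n}\omega_\nu=c$. Assume that*

$$st+\sum_{\nu\in I_n}\omega_\nu\min\{s,r_i^\nu\}\min\{1,t/r_{i+1}^\nu\}\le L\,m_{i,i+1}(s,t) \tag{8}$$

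*for all $n$, all $i\le p$ and all $s,t\in(0,1]$. Then there is a game admitting the moduli $(m_{ij})$, with bounded strategy sets in separable reflexive spaces and with continuous $A$, such that, for every $\alpha\ge0$:*

(i) *(VI) is α-well-posed;*

(ii) *(NEP) is not α-well-posed, even in the generalized sense.*

*If every $I_n$ is a singleton, the spaces are Hilbert spaces.*

*Proof* The players $i>p$ receive the strategy set $\{0\}$ and the cost $0$, and are ignored below. Let $H=\ell_2$, with norm $|\cdot|$, orthonormal basis $(e_n)$ and closed unit ball $B$. Let $P$ be the metric projection onto $B$.

**Step 1: costs without almost stationary points.** Put $h(y)=(1+|y|^2)^{1/2}$. This function is convex, and its gradient is bounded by $1$ and is $1$-Lipschitz. Therefore

$$|h(y-b)-h(y'-b)-h(y-b')+h(y'-b')|\le\min\{2,|y-y'|\}\,|b-b'|. \tag{9}$$

Take $\Phi$ from Proposition 2.1(i), and $d>0$ with $|y-\Phi(y)|\ge d$ on $B$. Put $\Phi_1=\Phi\circ P$ and $\Phi_i=P$ for $2\le i\le p$.

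Let $\zeta_1,\dots,\zeta_p\in H$. Since $P$ is nonexpansive and fixes the points of $B$,

$$d\le|P\zeta_2-\Phi(P\zeta_2)|\le\sum_i|P\zeta_i-\Phi_i(\zeta_{i+1})|\le\sum_i|\zeta_i-\Phi_i(\zeta_{i+1})|.$$

The norm $|\nabla h(y)|=|y|/h(y)$ increases with $|y|$. So there is $c_0>0$, independent of the points $\zeta_i$, such that

$$\sum_i\big|\nabla h\big(\zeta_i-\Phi_i(\zeta_{i+1})\big)\big|\ge c_0. \tag{10}$$

Let $Z$ be the space of families $z=(z^\nu)_{\nu\in\bigcup I_n}$ in $H$ such that

$$\|z\|^2=\sum_n\max_{\nu\in I_n}|z^\nu|^2<\infty.$$

It is separable and reflexive, and it is a Hilbert space if the sets $I_n$ are singletons. Define

$$G_i^n(z_i,z_{i+1})=\sum_{\nu\in I_n}\omega_\nu r_i^\nu\,h\!\left(\frac{z_i^\nu}{r_i^\nu}-\Phi_i\Big(\frac{z_{i+1}^\nu}{r_{i+1}^\nu}\Big)\right).$$

This function is nonnegative, convex and $1$-Lipschitz in $z_i$, and $G_i^n(0,\cdot)\le2/n$.

The norm of a functional on $Z$ supported in $I_n$ is the sum of the norms of its components. Denoting by $\partial G_i^n$ the derivative in $z_i$, we get from (10)

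$$\sum_i\|\partial G_i^n(z_i,z_{i+1})\|\ge cc_0\qquad\forall z_1,\dots,z_p\in Z,\ \forall n. \tag{11}$$

The maps $\Phi_i$ are bounded and Lipschitz. By (9), the mixed differences of $G_i^n$, for increments at most $s$ and $t$, are therefore bounded by a constant multiple of the sum in (8). The constant does not depend on $n$.

**Step 2: the game.** Put

$$\chi_n(y)=\max\{0,1-2|y-e_n|\},\qquad\Theta(y)=\sum_n\frac n{n+1}\chi_n(y)e_n.$$

The supports of the functions $\chi_n$ are at mutual distance at least $\sqrt2-1$. Hence $\sum_n\chi_n\le1$, $\sum_n|\chi_n(y)-\chi_n(y')|\le4|y-y'|$, and $\Theta$ is a Lipschitz map into $B$.

If all $\chi_n(y)$ vanish, then $|y-\Theta(y)|=|y|$. If $\rho=|y-e_n|<1/2$, then

$$|y-\Theta(y)|\ge|e_n-\Theta(y)|-\rho=\rho+\frac{1-2\rho}{n+1}. \tag{12}$$

Put $\Theta_1=\Theta$ and $\Theta_i=\mathrm{id}$ for $2\le i\le p$. By Proposition 2.1(ii), there is an equivalent norm on $Z$ whose square $\psi$ is continuously differentiable.

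Player $i$ chooses $u_i=(y_i,z_i)$ in the $\ell_2$-sum $H\oplus Z$, subject to $|y_i|\le1$ and $\|z_i\|\le1$. The cost is

$$J_i(u)=\kappa\Big(\frac12|y_i-\Theta_i(y_{i+1})|^2+\psi(z_i)+\sum_n\chi_n(y_{i+1})\,G_i^n(z_i,z_{i+1})\Big),$$

where $\kappa>0$. It is nonnegative and convex in $u_i$. The sum is locally finite, so $A$ is continuous.

The cost $J_i$ depends only on $u_i$ and $u_{i+1}$. Inside the bracket, the mixed differences of the first term are at most $4st$, and those of the second term vanish. Those of the third term are at most $4st$ plus the supremum over $n$ of the mixed differences of $G_i^n$. By (8), the game admits the moduli $(m_{ij})$ once $\kappa$ is small enough.

**Step 3: proof of (i).** Since $J_i(0)=0$, the point $0$ is an equilibrium. Let $g_\alpha(u^k)\to0$. Lemma 2.1(ii) gives $g_0(u^k)\to0$, and hence $V_0(u^k)\to0$.

The deviation from $y_i^k$ to $\Theta_i(y_{i+1}^k)$ shows that $y_i^k-\Theta_i(y_{i+1}^k)\to0$. Thus $y_i^k-y_2^k\to0$ for all $i$, and $y_2^k-\Theta(y_2^k)\to0$. By (12), every subsequence has a further subsequence along which one of the following holds:

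(a) $y_i^k\to0$ for all $i$;

(b) $y_i^k-e_{n_k}\to0$ for all $i$, with $n_k\to\infty$.

In both cases, the deviation from $z_i^k$ to $0$ gives

$$\psi(z_i^k)\le\frac{V_0(u^k)}\kappa+\sum_n\frac2n\,\chi_n(y_{i+1}^k)\to0,$$

so $z_i^k\to0$.

In case (b), test $g_0(u^k)$ with the points $(y_i^k,z_i^k+\zeta)$, $\|\zeta\|\le1/2$, which are feasible for large $k$. We obtain

$$\big\|\psi'(z_i^k)+\chi_{n_k}(y_{i+1}^k)\,\partial G_i^{n_k}(z_i^k,z_{i+1}^k)\big\|\to0\qquad\forall i.$$

Since $\psi'(z_i^k)\to0$ and $\chi_{n_k}(y_{i+1}^k)\to1$, this contradicts (11).

So only (a) can occur, and the whole sequence $u^k$ converges to $0$. Applied to constant sequences, this also shows that the solution is unique.

**Step 4: proof of (ii).** Let $u_i^n=(e_n,0)$ for all $i\le p$. Then $J_i(u^n)\le\kappa\big(\tfrac12(n+1)^{-2}+2/n\big)$. As the costs are nonnegative, $V_\alpha(u^n)\to0$. The sequence $(u^n)$ has no strongly convergent subsequence. ∎

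**Theorem 3.3** *Let $(m_{ij})$ be a system of regular moduli and let $\alpha\ge0$. The following are equivalent.*

(i) *The system is summable.*

(ii) *For every game in Banach spaces that admits these moduli and satisfies (A3), (NEP) is α-well-posed if and only if (VI) is.*

(iii) *The same equivalence holds for every game admitting these moduli, with bounded strategy sets in separable reflexive spaces and with continuous $A$.*

*The statement also holds for α-well-posedness in the generalized sense.*

*Proof* Theorem 3.2 with $R=\{1,\dots,N\}$ shows that (i) implies (ii), and (ii) clearly implies (iii).

Suppose that (i) fails. By Proposition 3.1, $\inf_{\rho>0}\pi(\rho)>0$. There are finitely many cycles, and a packing remains a packing when triples are deleted or weights are decreased. Hence there are a cycle $C$ and $c\in(0,1]$ such that, for each $n$, some packing of mass $c$ uses only $C$ and has all its vectors in $(0,1/n]^N$. Index this packing by $I_n$, and renumber the players so that $C=\{(1,2),\dots,(p,1)\}$.

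Let $(i,j)\in C$. Integrating indicator functions and using (5), we get

$$\sum_{\nu\in I_n}\omega_\nu\min\{s,r_i^\nu\}\min\{1,t/r_j^\nu\}=\int_0^s\!\!\int_t^\infty\frac t{\tau^2}\,\ell_{ij}(\sigma,\min\{\tau,1\})\,d\tau\,d\sigma\le L\,m_{ij}(s,t).$$

Restricting the integral in (5) to $\tau\ge1$ also gives $st\,m_{ij}(1,1)\le L\,m_{ij}(s,t)$. Here $m_{ij}(1,1)>0$, because the pair $(i,j)$ carries a positive load.

Thus (8) holds with another constant, and Proposition 3.2 shows that (iii) fails, in both senses. ∎

For Hölder moduli the criterion is explicit. The next result includes the endpoint exponents, for which (5) may fail.

**Theorem 3.4** *Let $\mathcal G$ be a set of ordered pairs of distinct players. Let*

$$m_{ij}(s,t)=L_{ij}\,s^{a_{ij}}t^{b_{ij}}\quad\text{for }(i,j)\in\mathcal G,\qquad m_{ij}=0\quad\text{otherwise},$$

*where $L_{ij}>0$, $0\le a_{ij}\le1$ and $0<b_{ij}\le1$. Then each of the statements (i)–(iii) of Theorem 3.3 is equivalent to*

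$$\prod_{(i,j)\in C}(1-a_{ij})<\prod_{(i,j)\in C}b_{ij}\qquad\text{for every cycle }C\subseteq\mathcal G. \tag{13}$$

*This remains true if (iii) is restricted to Hilbert spaces.*

*Proof* Put $\gamma_{ij}=(1-a_{ij})/b_{ij}$. Assume (13), and choose $\kappa>1$ such that the product of the numbers $\kappa\gamma_{ij}$ along each cycle of $\mathcal G$ is at most $1$. Let $q_j\ge1$ be the largest such product along a simple path of $\mathcal G$ ending at $j$, the empty path having product $1$.

Removing a cycle from a path does not decrease its product. So $q_j\ge\kappa\gamma_{ij}q_i$ for $(i,j)\in\mathcal G$, and therefore $b_{ij}q_j>(1-a_{ij})q_i$. With $r_i^k=2^{-kq_i}$ and $k_l=l$, the series (4) is a convergent geometric series. This proves (i), and (ii) and (iii) follow from Theorem 3.2.

Suppose now that (13) fails on the cycle $\{(1,2),\dots,(p,1)\}$. Put $q_1=1$ and $q_{i+1}=\gamma_{i,i+1}q_i$ for $i<p$. These numbers are positive, and $q_1\le\gamma_{p1}q_p$.

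For $\tau\in(0,1)$, the numbers $r_i=\tau^{q_i}$ thus satisfy $r_i^{1-a_{ij}}\le r_j^{b_{ij}}$ on the cycle. Hence

$$\min\{s,r_i\}\min\{1,t/r_j\}\le s^{a_{ij}}r_i^{1-a_{ij}}(t/r_j)^{b_{ij}}\le s^{a_{ij}}t^{b_{ij}}.$$

Also, $st\le s^{a_{ij}}t^{b_{ij}}$. For each $n$, take a singleton $I_n$ of weight $1$, with $\tau$ so small that all $r_i\le1/n$. Then (8) holds, and Proposition 3.2 gives a counterexample in Hilbert spaces. ∎

For two players, (13) reads $(1-a_{12})(1-a_{21})<b_{12}b_{21}$. A very irregular interaction in one direction can thus be offset in the other. The next criterion requires no rate at all.

**Proposition 3.3** *A system of moduli is summable if every cycle contains a pair $(i,j)$ with $m_{ij}(s,t)\le s\,\theta(t)$.*

*Proof* The pairs violating this bound contain no cycle, so we can number the players in such a way that all these pairs have $i<j$.

Put $r_1^k=2^{-k}$. Successively for $j=2,\dots,N$, choose a nonincreasing sequence $r_j^k\in(0,2^{-k}]$ with $\mu_{ij}(r_i^{k+1},r_j^k)\le2^{-k}$ for all $i<j$. For $i<j$, (4) holds with $k_l=l$. For $i>j$, choose the indices $k_l$ so that $\theta(r_j^{k_l})\le2^{-l}$. ∎

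By the mean value theorem, a pair $(i,j)$ admits a modulus of this form whenever $A_i$ is uniformly continuous in $u_j$, uniformly in the other variables.

Finally, Theorem 3.2 extends [15, Proposition 3.4], which is restricted to $\alpha\le2\beta$.

**Proposition 3.4** *Assume (A1) and (A2), that an equilibrium $\bar u$ exists, and that for some $\beta>0$*

$$\sum_i\langle A_iu-A_iv,u_i-v_i\rangle\ge\beta\|u-v\|^2\qquad\forall u,v\in Y.$$

*Then (NEP) is α-well-posed for every $\alpha\ge0$.*

*Proof* Let $\alpha>0$ and $\tau=\min\{1,\beta/\alpha\}$. The test point $u+\tau(\bar u-u)$ gives $g_\alpha(u)\ge\frac12\tau\beta\|u-\bar u\|^2$. So (VI) is α-well-posed, and Theorem 3.2 applies. The case $\alpha=0$ follows from $V_1\le V_0$. ∎

## 4 α-Well-posedness for optimization problems with Nash equilibrium constraints

For each $x\in X$, let $\Gamma(x)$ be a game in the sense of Sect. 2, with strategy sets $Q_i(x)$ and costs $J_i(x,\cdot)$. Put $Q(x)=\prod_iQ_i(x)$, and denote the gap functions by $V_\alpha(x,\cdot)$ and $g_\alpha(x,\cdot)$. The following notions are those of [10, 15].

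**Definition 4.1** The family of Nash equilibrium problems is *parametrically α-well-posed* if each $T(x)$ is a singleton and $u^n$ converges strongly to its element whenever $x_n\to x$, $u^n\in Q(x_n)$ and $V_\alpha(x_n,u^n)\to0$. For the family of variational inequalities, $V_\alpha$ is replaced by $g_\alpha$.

**Definition 4.2** A sequence $(x_n,u^n)$, with $u^n\in Q(x_n)$, is *α-approximating* for (OPNEC) if

$$V_\alpha(x_n,u^n)\to0\qquad\text{and}\qquad\limsup_nf(x_n,u^n)\le\inf_{x\in X}\inf_{u\in T(x)}f(x,u).$$

For (OPVIC), $V_\alpha$ is replaced by $g_\alpha$. Either problem is *α-well-posed* if it has a unique solution and all its α-approximating sequences converge to it in $X\times E$, where $E$ has the strong topology.

In both definitions, the *generalized sense* replaces uniqueness by existence, and convergence by the convergence of a subsequence to a solution.

We say that (A1)–(A3) hold *uniformly* if every $\Gamma(x)$ satisfies them with the same $R$, $\theta$, moduli and, when $\alpha=0$, the same $D$. No continuity in $x$ is required.

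**Proposition 4.1** *Let (A1)–(A3) hold uniformly. If $u^n\in Q(x_n)$ and $V_\alpha(x_n,u^n)\to0$, there are $w^n\in Q(x_n)$ such that*

$$w_i^n=u_i^n\ \ (i\notin R),\qquad\|w^n-u^n\|\to0,\qquad g_\alpha(x_n,w^n)\to0. \tag{14}$$

*Consequently, the family of Nash equilibrium problems is parametrically α-well-posed if and only if the family of variational inequalities is. The same holds in the generalized sense.*

*Proof* The number $\varepsilon$ of Lemma 3.1 does not depend on $x$. Letting $\eta$ tend to $0$ slowly enough along the sequence gives (14). The equivalence then follows as in Theorem 3.2. ∎

We can now state the main result.

**Theorem 4.1** *Let (A1)–(A3) hold uniformly, and assume that*

$$f(x,w)\le f(x,u)+\theta(\|w-u\|) \tag{15}$$

*for all $x\in X$ and all $u,w\in Q(x)$ with $u_i=w_i$ for $i\notin R$. Then (OPNEC) is α-well-posed if and only if (OPVIC) is α-well-posed. The same holds in the generalized sense.*

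*Proof* The two problems have the same value and the same solutions. Since $V_\alpha\le g_\alpha$, every α-approximating sequence for (OPVIC) is α-approximating for (OPNEC). This proves the "only if" part.

Conversely, let $(x_n,u^n)$ be α-approximating for (OPNEC), and take $w^n$ as in (14). By (15),

$$\limsup_nf(x_n,w^n)\le\limsup_nf(x_n,u^n).$$

So $(x_n,w^n)$ is α-approximating for (OPVIC). If this sequence, or one of its subsequences, converges to a solution, then so does the corresponding sequence $(x_n,u^n)$, because $\|w^n-u^n\|\to0$. ∎

**Remark 4.1** For $R=\emptyset$, conditions (A2) and (15) are void, and the proof uses neither the completeness of $E_i$ nor the closedness of $Q_i(x)$. This case contains [15, Proposition 4.1 and Theorem 4.1], with an arbitrary $f$.

**Remark 4.2** When $X$ is a singleton and $f=0$, the problems (OPNEC) and (OPVIC) reduce to (NEP) and (VI). By Theorems 3.3 and 3.4, Theorem 4.1 becomes false if the summable system in (A2) is replaced by any nonsummable system of regular moduli, or by any nonsummable system of Hölder moduli.

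The theorem also applies when no player has a uniformly continuous derivative.

**Example 4.1** Let $X=(0,1]$, $Q_1(x)=Q_2(x)=\mathbb R$, $\alpha>0$, and

$$J_i(x,u)=\sqrt{x^2+\big(u_i-x\sin(u_j/\sqrt x)\big)^2},\qquad\{i,j\}=\{1,2\}.$$

The derivative $\partial J_i/\partial u_i$ vanishes at $u=0$. It has absolute value $1/\sqrt2$ at $(u_i,u_j)=(x,0)$ and at $(u_i,u_j)=(0,\pi\sqrt x/2)$. So it has no modulus of continuity independent of $x$, in either variable.

By (9), however, both pairs admit the modulus $\sqrt2\,s^{1/2}t$, and (13) holds. Theorem 4.1 applies with $R=\{1,2\}$ to every $f$ satisfying (15).

The last two examples show that (15) and (A3) cannot be omitted.

**Example 4.2** Let $X=(0,1]$, $Q_i(x)=[-1,1]$, $R=\{2\}$, and

$$J_1=u_1^2,\qquad J_2=\sqrt{u_2^2+x^4},\qquad f(x,u)=1-x-u_2/x.$$

Assumptions (A1)–(A3) hold uniformly, $f$ is continuous, and $T(x)=\{0\}$. The unique solution is $x=1$, $u=0$, with value $0$.

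Along an α-approximating sequence for (OPVIC) we have $g_0\to0$, by the estimate in the proof of Lemma 2.1(ii). Since $g_0\ge|A_1u|+|A_2u|$, it follows that $u_1^n\to0$ and $u_2^n/x_n^2\to0$, and then $x_n\to1$. So (OPVIC) is α-well-posed.

On the other hand, $x_n=1/n$, $u^n=(0,1/n)$ is α-approximating for (OPNEC) and has no convergent subsequence.

**Example 4.3** Let each player minimize $\sum_ky_k^2/k$ over $y\in\ell_2$. Then (A1) holds with $R=\emptyset$. Since $g_0=+\infty$ away from the origin, (VI) is $0$-well-posed. The profiles $(e_n,\dots,e_n)$ show that (NEP) is not.

## 5 Conclusions

Hilbert structure, reflexivity and, for $\alpha>0$, boundedness are not needed for the equivalence between (OPNEC) and (OPVIC). Uniform continuity of the derivatives can be replaced, for any group of players, by the summability of their mutual interactions, provided that the upper level objective is uniformly continuous in their strategies.

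We have proved that summability is necessary in two settings: for regular moduli over the class of separable reflexive spaces, and for Hölder moduli over the class of Hilbert spaces. We have not determined the exact condition for arbitrary moduli, or for a prescribed space such as $\mathbb R^n$.
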